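# On the Number of Random ReLU Features Needed When the Data Distribution Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random ReLU features are needed to approximate the functions of their reproducing kernel Hilbert space (RKHS) when the features are drawn without looking at the data. For accuracy $\epsilon$, the standard guarantee asks for about $\epsilon^{-2}$ uniform features. Features adapted to the data bring this down to about $n$, the effective dimension. We prove that, up to logarithmic factors, $(n/\epsilon)^{2/3}$ uniform features suffice for every data distribution, with constants independent of the dimension. We also prove a matching lower bound for every data-independent choice of ReLU features, even with unrestricted outer weights. It follows that the distribution-free approximation rate of $N$ random ReLU features in dimension $d$ is $N^{-1/2-1/d}$, up to logarithms. Even under exponential spectral decay, about $\epsilon^{-2/3}$ features can be necessary.

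## 1 Introduction

A random features method (Rahimi and Recht, 2008) draws the inner weights of a two-layer network at random and fits only the outer weights. Its cost is governed by the number of features. Sun, Gilbert and Tewari (2018) studied the feature map
$$\mathrm{ReLU}(\omega\cdot x),$$
with $\omega$ uniform on the sphere, and proved that the resulting method is universally consistent. Their quantitative bound (Proposition 5) uses $O(\epsilon^{-2}\log(1/\epsilon))$ features to approximate a function of the RKHS within $\epsilon$.

This count is the same for all data distributions. Bach (2017b) showed that about $n\log n$ features suffice, where $n$ is the effective dimension at accuracy $\epsilon$, if the features come from an optimized distribution that depends on the data. The saving can be very large. When the spectrum of the kernel decays exponentially, a case that Sun et al. single out in their Appendix B, we have $n=O(\log(1/\epsilon))$. The gap between the two counts raises a question: *If we know only that the effective dimension is at most $n$, how many ReLU features must we draw?*

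The usual route to an upper bound is the largest leverage score of a feature. Sun et al. call a random feature admissible when this quantity is finite. Rudi and Rosasco (2017) obtain better feature counts by assuming a bound on it, in addition to a bound on the effective dimension. For Fourier features, leverage scores were estimated by Avron et al. (2017), and Erdélyi, Musco and Musco (2020) showed that data-independent sampling can nearly match optimized sampling for Gaussian and Cauchy kernels on the line.

For ReLU features, the rate $N^{-1/2-3/(2d)}$ is known, up to logarithms, under the uniform and Lebesgue measures (Bach, 2017a,b; Liu, Mao and Xu, 2025). To our knowledge, no general bound on their leverage scores in terms of the effective dimension was available.

The known lower bounds do not answer the question either. Those of Yehudai and Shamir (2019) and Hsu et al. (2021) use many nearly orthogonal targets under one fixed distribution, so they do not measure the cost of not knowing that distribution. Closer to our work, Becchetti, Russo and Skorupinski (2026) observe that three inputs at distance $\theta$ can require order $1/\theta$ Gaussian ReLU features for interpolation. This corresponds to bounded $n$.

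We show that the answer is $(n/\epsilon)^{2/3}$. Our contributions are the following.

1. We bound the largest leverage score of the random ReLU feature by the $2/3$ power of the effective dimension, times $\lambda^{-1/3}$ at regularization $\lambda$. No assumption on the data is needed (Theorem 1).
2. We prove that $(n/\epsilon)^{2/3}$ uniform features suffice, up to logarithms, with no dependence on the ambient dimension (Theorem 2).
3. We prove that every data-independent choice of features needs order $(n/\epsilon)^{2/3}$ of them (Theorem 3). This determines the minimax number of features in each dimension $d\ge2$ up to one logarithm (Corollary 1). We also give versions for data in a ball and for one fixed distribution and target (Propositions 1 and 2).

Section 2 fixes the notation. Sections 3 and 4 present the upper bounds, and Section 5 presents the lower bounds. The proofs are in the appendices.

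## 2 Preliminaries on Random ReLU Features

Let $\mathbb P$ be any Borel probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$, and let $\tau_d$ be the uniform one. We write $\|\cdot\|$ for the norm of $L^2(\mathbb P)$. We scale the features as
$$\sigma_\omega(x)=\sqrt{2(d+1)}\,\mathrm{ReLU}(\omega\cdot x),\qquad \omega\in\mathbb S^d .$$
By homogeneity, taking inner weights on the sphere loses no generality.

The kernel $\int\sigma_\omega(x)\sigma_\omega(y)\,d\tau_d(\omega)$ equals $\kappa(x\cdot y)$, where (Cho and Saul, 2009)
$$\kappa(s)=\frac{\sqrt{1-s^2}+(\pi-\arccos s)s}{\pi}=\frac1\pi+\frac s2+\sum_{k\ge1}a_ks^{2k},\qquad a_k\ge\frac{k^{-5/2}}{8\pi}.\tag{1}$$
The bound on $a_k$ follows from $\kappa''(s)=\pi^{-1}(1-s^2)^{-1/2}$. Note that $\kappa(1)=1$.

The RKHS $\mathcal H$ consists of the functions $f=\int g(\omega)\sigma_\omega\,d\tau_d(\omega)$, and $\|f\|_{\mathcal H}$ is the least possible $\|g\|_{L^2(\tau_d)}$. Up to the scaling, it is the space of Sun et al.

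**Definition 1.** Features $\omega_1,\dots,\omega_N$ are *$\epsilon$-accurate* for $\mathbb P$ if every $f$ with $\|f\|_{\mathcal H}\le1$ satisfies $\|f-\sum_ic_i\sigma_{\omega_i}\|\le\epsilon$ for some $c\in\mathbb R^N$.

Let $\Sigma=\int\sigma_\omega\otimes\sigma_\omega\,d\tau_d$ be the kernel operator on $L^2(\mathbb P)$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ sum to $1$. For $\lambda>0$, define
$$d_{\rm eff}(\lambda)=\sum_j\frac{\lambda_j}{\lambda_j+\lambda},\qquad \|F\|_\lambda^2=\langle F,(\Sigma+\lambda I)^{-1}F\rangle,\qquad d_{\max}(\lambda)=\sup_\omega\|\sigma_\omega\|_\lambda^2 .$$
The number $\|\sigma_\omega\|_\lambda^2$ is the leverage score of $\omega$. Its mean under $\tau_d$ is the effective dimension $d_{\rm eff}(\lambda)$. We use the standard bounds
$$\frac1{1+\lambda}\le d_{\rm eff}(\lambda)\le\frac1\lambda,\qquad \|F\|_\lambda\le\frac{\|F\|}{\sqrt\lambda},\qquad \|f\|_\lambda\le\|f\|_{\mathcal H},\tag{2}$$
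and $d_{\rm eff}(t\lambda)\le d_{\rm eff}(\lambda)/t$ for $0<t\le1$. Leverage scores control approximation through the following result.

**Theorem** (Bach, 2017b, Proposition 1). *Let $\phi_\omega$ be a bounded feature map with operator $\Sigma_\phi=\int\phi_\omega\otimes\phi_\omega\,d\tau_d$. Suppose that $B\ge1$ and $\langle\phi_\omega,(\Sigma_\phi+\lambda I)^{-1}\phi_\omega\rangle\le B$ for all $\omega$. Draw $N\ge5B\log(16B/\delta)$ independent features from $\tau_d$. With probability at least $1-\delta$, every function $\int g(\omega)\phi_\omega\,d\tau_d$ with $\|g\|_{L^2(\tau_d)}\le1$ is within $2\sqrt\lambda$ of some $\sum_ic_i\phi_{\omega_i}$ with $\sum_ic_i^2\le4/N$.*

When needed, we extend functions from the sphere to $\mathbb R^{d+1}$ by positive homogeneity. This covers data $x$ in a ball of radius $r$ with features $\sigma_\omega(x,1)$. Put $z=(x,1)$ and $M=\mathbb E|z|^2\le1+r^2$, and let $\mathbb P$ be the law of $z/|z|$ reweighted by $|z|^2/M$. Then $\mathbb EF(z)^2=M\|F\|^2$, so our upper bounds hold in the ball with constants depending on $r$.

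Unless stated otherwise, $c,C$ are positive universal constants, and $c_d,C_d$ depend only on $d$. Their values may change from line to line.

## 3 Admissibility of Random ReLU Features

The admissibility argument of Sun et al. uses only that the features are bounded. In our scaling it gives $d_{\max}(\lambda)\le2(d+1)/\lambda$. Our first result replaces two thirds of the power of $1/\lambda$ by the effective dimension.

**Theorem 1.** *For every $d\ge1$, every $\mathbb P$ and every $\lambda\in(0,1]$,*
$$d_{\max}(\lambda)\le C(d+1)\,d_{\rm eff}(\lambda)^{2/3}\lambda^{-1/3}.$$

By (2), this is never worse than the earlier bound, up to the constant. The factor $d+1$ is needed, since a point mass has $d_{\max}(1)=d+1$.

The proof smooths a neuron at scale $h$, at a squared error of order $h^2$. In the full RKHS, the smoothed neuron has squared norm of order $h^{-d}$. We show that on the data it costs only order $d_{\rm eff}(\lambda)/h$. Balancing this against $h^2/\lambda$ gives the exponents. See Appendix A.

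Theorem 1 supplies the extra assumption of Rudi and Rosasco (2017). If $d_{\rm eff}(\lambda)=O(\lambda^{-\gamma})$, then their compatibility condition $d_{\max}(\lambda)=O(\lambda^{-\alpha})$ holds for uniform ReLU features with
$$\alpha=\frac{1+2\gamma}{3},$$
in place of the generic value $\alpha=1$.

## 4 Approximation by Uniformly Sampled ReLU Features

Theorem 1 and Bach's theorem already give a feature count, with a factor $d+1$. Up to logarithms, this factor is due to a small set of features, and it can be removed.

**Theorem 2.** *Let $d\ge1$, let $\mathbb P$ be arbitrary, and let $\epsilon,\delta\in(0,1)$. If*
$$N\ge C\left(\frac{d_{\rm eff}(\epsilon^2)}{\epsilon}\right)^{2/3}\log^5\frac2\epsilon\;\log\frac2{\epsilon\delta},$$
*then $N$ independent features from $\tau_d$ are $\epsilon$-accurate with probability at least $1-\delta$. The outer weights can be chosen with $\sum_ic_i^2\le4/N$.*

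Thus the sampling scheme of Sun et al. adapts to the data without any modification. For example, suppose that for every $t\le1$ the support can be covered by $O(t^{-D})$ caps of radius $t$. For fixed $d$, Lemma 5 gives $d_{\rm eff}(\epsilon^2)=O(\epsilon^{-2D/(D+3)})$. Hence $\epsilon^{-2(D+1)/(D+3)}$ uniform features suffice, up to logarithms. If the spectrum decays exponentially, $\epsilon^{-2/3}$ features suffice, again up to logarithms.

The proof uses the fact that a typical feature has a small Lipschitz constant on a given finite set, whatever the dimension. We show that all such Lipschitz functions can be smoothed at nearly the same cost as a single neuron. See Appendix B.

## 5 Limits of Data-Independent ReLU Features

We now show that the exponents in Theorems 1 and 2 are optimal. The features below may be dependent or deterministic, and their distribution may depend on $n$ and $\epsilon$.

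**Theorem 3.** *Let $d\ge2$, $\epsilon\in(0,1]$ and $1\le n\le\epsilon^{-2(d-1)/(d+2)}$. Let $\omega_1,\dots,\omega_N$ have any joint distribution, where*
$$N\le c_d\,(n/\epsilon)^{2/3}.$$
*There are a distribution $\mathbb P$ with $d_{\rm eff}(\epsilon^2)\le C_dn$ and a function $f$ with $\|f\|_{\mathcal H}\le1$, both nonrandom, such that with probability at least $0.9$,*
$$\inf_{c\in\mathbb R^N}\Big\|f-\sum_{i=1}^Nc_i\sigma_{\omega_i}\Big\|>c_d\,\epsilon .$$

As $d$ varies, this covers every power $n=\epsilon^{-a}$ with $0\le a<2$. Recall from (2) that the effective dimension never exceeds $\epsilon^{-2}$.

The data in the proof lie near a thin plate, and the target bends across the plate. We construct a test function that is exactly orthogonal to every neuron whose hyperplane is not aligned with the plate. This is why the outer weights need no bound.

Let $N_d^*(n,\epsilon)$ be the least $N$ for which some joint distribution of $N$ features is $\epsilon$-accurate with probability at least $1/2$, for each $\mathbb P$ with $d_{\rm eff}(\epsilon^2)\le n$.

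**Corollary 1.** *Let $d\ge2$, $n\ge C_d$ and $0<\epsilon\le c_d$. Put $N_0=\min\{(n/\epsilon)^{2/3},\,\epsilon^{-2d/(d+2)}\}$. Then*
$$c_dN_0\le N_d^*(n,\epsilon)\le C_dN_0\log(1/\epsilon),$$
*and independent uniform features attain the upper bound.*

With no restriction on $n$, the best rate for data-independent features is therefore $N^{-1/2-1/d}$, up to logarithms. Optimized features attain $N^{-1/2-3/(2d)}$ for every $\mathbb P$, up to logarithms, because $d_{\rm eff}(\lambda)\le C_d\lambda^{-d/(d+3)}$ by Lemma 5.

The lower bound persists for data in a ball with bounded outer weights, which is the setting of Algorithm 1 of Sun et al.

**Proposition 1.** *Fix $d\ge2$ and $B,\eta>0$. Let $\epsilon$ be sufficiently small and let $1\le n\le\epsilon^{\eta-2(d-1)/(d+2)}$. For independent uniform features $\sigma_{\omega_i}(x,1)$, Theorem 3 holds with a data distribution on the unit ball of $\mathbb R^d$, if the infimum is restricted to $\sum_i|c_i|\le\epsilon^{-B}$. The constants now depend on $d,B,\eta$.*

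So the exponent $2$ in the approximation step of their Proposition 5 can be lowered to $2d/(d+2)$, and no further.

In Theorem 3, the distribution and the target depend on $\epsilon$. In odd dimensions, one pair is hard at all scales.

**Proposition 2.** *Let $d\ge1$ be odd and let $\mu$ be any feature distribution. There are a distribution $\mathbb P$ with*
$$d_{\rm eff}(\lambda)\le C_d\,\lambda^{-(d-1)/(d+2)}\log(2/\lambda)\qquad\text{for all }\lambda\in(0,1],$$
*and a function $f$ with $\|f\|_{\mathcal H}\le1$, for which the following holds. For every $N\ge1$, with probability at least $0.9$ over independent $\omega_1,\dots,\omega_N\sim\mu$,*
$$\inf_{c\in\mathbb R^N}\Big\|f-\sum_ic_i\sigma_{\omega_i}\Big\|\ge c_d\,\frac{N^{-1/2-1/d}}{\log^5(2N)} .$$

For $d=1$, the spectrum of this distribution decays exponentially, since $j/2\le d_{\rm eff}(\lambda_j)\le C\log(2/\lambda_j)$. Optimized features then reach squared error $1/m$ with a number of features polylogarithmic in $m$. Features drawn from $\mu$ need $m^{1/3}$, up to logarithms. All results of this section are proved in Appendix C.

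## 6 Conclusion

Uniformly sampled ReLU features always benefit from a small effective dimension. On a logarithmic scale, they recover two thirds of the gain from $\epsilon^{-2}$ to $n$, and no data-independent choice of ReLU features guarantees more in all dimensions. We have not determined the logarithmic factors or the dependence of the lower-bound constants on $d$. Our lower bounds concern ReLU neurons, and do not apply to other sketches of the same kernel.

## A Proof of the Admissibility Bound

In Appendices A and B, fix $\lambda\in(0,1]$ and put $n=d_{\rm eff}(\lambda)$ and $h=(n\lambda)^{1/3}$. By (2),
$$(\lambda/2)^{1/3}\le h\le1,\qquad \frac nh=\frac{h^2}\lambda=n^{2/3}\lambda^{-1/3}\ge\frac12.\tag{3}$$

Write $v_k=x^{\otimes k}$, and equip matrices with the Frobenius inner product. By (1),
$$\Psi(x)=\Big(\pi^{-1/2},\ x/\sqrt2,\ \big(\sqrt{a_k}\,v_kv_k^\top\big)_{k\ge1}\Big)$$
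is a feature map for $\kappa$. Hence a function $\langle A,\Psi(x)\rangle$ has RKHS norm at most the norm of $A$. For a finite set $S$, let $\Delta_S(x)$ be the distance from $\Psi(x)$ to the span of $\Psi(S)$.

The first lemma is a known consequence of determinantal sampling (see Dereziński, Khanna and Mahoney, 2020).

**Lemma 1.** *Some finite $S\subset\mathbb S^d$ satisfies $|S|+\lambda^{-1}\|\Delta_S\|^2\le2n$.*

*Proof.* Let $e_l$ be the $l$th elementary symmetric function of the numbers $\lambda_j/\lambda$. Put $D(x_1,\dots,x_l)=\det(\kappa(x_i\cdot x_j)/\lambda)$. Fredholm's expansion states that
$$e_l=\frac1{l!}\int D\,d\mathbb P^l,\qquad \sum_{l\ge0}e_lt^l=\prod_j(1+t\lambda_j/\lambda).$$
Let $Z=\sum_le_l$, and draw a tuple $S$ of random length $l$ with density $D/(l!\,Z)$. Logarithmic differentiation at $t=1$ gives $\mathbb E|S|=\sum_lle_l/Z=n$.

Appending $x$ to $S$ multiplies the Gram determinant $D$ by $\Delta_S(x)^2/\lambda$. Therefore
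$$\mathbb E\,\lambda^{-1}\|\Delta_S\|^2=\sum_l(l+1)e_{l+1}/Z=n .$$
The sum of the two quantities has mean $2n$, so it is at most $2n$ for some $S$. ∎

The main step is the next lemma. Its use of rank to pass from operator norms to Frobenius norms is related to Vybíral's (2020) inequality for Schur products.

**Lemma 2.** *Let $F(x)=\sum_{k=1}^Kv_k^\top A_kv_k$, where $\|A_k\|_{\rm op}\le Mk^{-3/2}$. Then $\|F\|_\lambda^2\le CM^2n\sqrt K$.*

*Proof.* Assume $M=1$, and take $S$ from Lemma 1. By (1),
$$W:=\sum_{k\le K}k^{-3}/a_k\le16\pi\sqrt K .$$
Let $\Pi_k$ be the orthogonal projection onto the span of $\{y^{\otimes k}:y\in S\}$, and let $\Pi_k^\perp=I-\Pi_k$. Set
$$A_k'=A_k-\Pi_k^\perp A_k\Pi_k^\perp=\Pi_kA_k+\Pi_k^\perp A_k\Pi_k .$$
The last two matrices are orthogonal to each other, and each has rank at most $|S|$. Hence $\|A_k'\|_F^2\le2|S|k^{-3}$. The function $f=\sum_{k\le K}v_k^\top A_k'v_k$ thus satisfies
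$$\|f\|_{\mathcal H}^2\le\sum_{k\le K}\|A_k'\|_F^2/a_k\le2|S|W .$$

Consider the map that sends the $k$th matrix component $A$ of the feature space to $\Pi_k^\perp A\Pi_k^\perp$, and the first two components to zero. It is an orthogonal projection that annihilates $\Psi(S)$. Therefore $\sum_ka_k|\Pi_k^\perp v_k|^4\le\Delta_S(x)^2$. By Cauchy–Schwarz,
$$|F(x)-f(x)|\le\sum_{k\le K}k^{-3/2}|\Pi_k^\perp v_k|^2\le\sqrt W\,\Delta_S(x).$$
Now (2) and Lemma 1 give
$$\|F\|_\lambda^2\le2\|f\|_{\mathcal H}^2+2\lambda^{-1}\|F-f\|^2\le8Wn.\qquad∎$$

*Proof of Theorem 1.* Consider the Bernstein polynomials of the square root on $[0,1]$:
$$B_k(u)=\sum_{j=0}^k\sqrt{j/k}\;p_{k,j}(u),\qquad p_{k,j}(u)=\binom kju^j(1-u)^{k-j},\qquad B_0=0 .$$
If $J$ is binomial with parameters $k$ and $u>0$, then
$$|B_k(u)-\sqrt u|\le\mathbb E|J/k-u|/\sqrt u\le k^{-1/2}.\tag{4}$$
At $u=0$ the error is zero.

We claim that
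$$B_k-B_{k-1}=\sum_j\beta_{k,j}\,p_{k,j},\qquad 0\le\beta_{k,j}\le2k^{-3/2}.$$
This is clear for $k=1$. For $k\ge2$, use the identity $p_{k-1,j}=\frac{k-j}kp_{k,j}+\frac{j+1}kp_{k,j+1}$. It gives $\beta_{k,0}=0$ and, for $j\ge1$,
$$\beta_{k,j}=\sqrt q-\mathbb E\sqrt Y,\qquad q=\frac jk,\quad Y=\frac{j-\xi}{k-1},\quad \xi\sim\mathrm{Bernoulli}(q).$$
Here $\mathbb EY=q\ge1/k$ and $\operatorname{Var}Y\le q/(k-1)^2$. Consequently
$$0\le\beta_{k,j}=\frac{\mathbb E(\sqrt Y-\sqrt q)^2}{2\sqrt q}\le\frac{\operatorname{Var}Y}{2q^{3/2}}\le\frac{\sqrt k}{2(k-1)^2}\le2k^{-3/2}.$$

Fix $\omega$, and split each factor of $(\mathbb R^{d+1})^{\otimes k}$ as $\mathbb R\omega\oplus\omega^\perp$. Let $E_{k,j}$ project onto the summands with exactly $j$ factors $\mathbb R\omega$. For fixed $k$ these projections are mutually orthogonal, and $v_k^\top E_{k,j}v_k=p_{k,j}((\omega\cdot x)^2)$. With $A_k=\sum_j\beta_{k,j}E_{k,j}$, we obtain
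$$B_K\big((\omega\cdot x)^2\big)=\sum_{k\le K}v_k^\top A_kv_k,\qquad \|A_k\|_{\rm op}\le2k^{-3/2}.$$

Take $K=\lceil h^{-2}\rceil$. Lemma 2 and (2)–(4) yield
$$\big\||\omega\cdot x|\big\|_\lambda^2\le Cn\sqrt K+\frac2{K\lambda}\le C\,\frac nh .$$
Also $\|\omega\cdot x\|_\lambda^2\le\|\omega\cdot x\|_{\mathcal H}^2\le2\le4n/h$. Since $\sigma_\omega(x)=\sqrt{(d+1)/2}\,(\omega\cdot x+|\omega\cdot x|)$, the theorem follows. ∎

## B Proof of the Dimension-Free Approximation Result

Put $\Lambda=\log(e/\lambda)$. We use the pseudometric $\rho(x,y)=\min\{|x-y|,|x+y|\}$, which satisfies $|x\cdot y|=1-\rho(x,y)^2/2$.

We first show that the data lie close to a finite set. The proof keeps only the high-degree part of (1), as Panigrahi, Shetty and Goyal (2020) and Song (2026) do for Gram matrices.

**Lemma 3.** *There is $T\subset\mathbb S^d$ with $1\le|T|\le1/\lambda$ and $\int\rho(x,T)^2\,d\mathbb P\le C\Lambda h^2$.*

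*Proof.* Let $U_x$ be the smallest closed $\rho$-ball around $x$ of mass at least $\lambda$, and let $r(x)\le\sqrt2$ be its radius. Choose disjoint balls $U_y$ greedily. At each step, take one whose radius is within $h$ of the infimum among the balls still available. The process stops after at most $1/\lambda$ steps. Let $T$ be the set of centers. The first chosen ball that meets $U_x$ has radius at most $r(x)+h$, so $\rho(x,T)\le2r(x)+h$.

Fix $t\in(0,\sqrt2]$. Put $V=\{r>t\}$, $K=\lceil\Lambda/t^2\rceil$ and $A=\sum_{k\ge K}a_k$. Then $ct^3\Lambda^{-3/2}\le A\le1$. Let $\Sigma'$ be the operator on $L^2(V,\mathbb P)$ with kernel $\sum_{k\ge K}a_k(x\cdot y)^{2k}$. Its trace is $A\,\mathbb P(V)$.

For $x\in V$, the ball of radius $t$ around $x$ has mass less than $\lambda$. Outside that ball, the kernel is at most $Ae^{-Kt^2}\le A\lambda$. The Schur test gives $\|\Sigma'\|_{\rm op}\le2\lambda$.

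By the min–max principle, the eigenvalues of $\Sigma'$ are at most those of $\Sigma$. Hence $n\ge A\,\mathbb P(V)/(3\lambda)$, that is,
$$\mathbb P(r>t)\le C(\sqrt\Lambda\,h/t)^3 .$$
Integrating this tail bound gives $\|r\|^2\le C\Lambda h^2$. ∎

The next lemma replaces the Bernstein polynomials. It borrows random measurements from quantum state estimation (as in Huang, Kueng and Preskill, 2020) and telescoping from multilevel Monte Carlo (Giles, 2008).

**Lemma 4.** *Let $1\le|T|\le1/\lambda$, and let $\varphi:T\to[-1,1]$ be $1$-Lipschitz for $\rho$. There is an even function $F$ on $\mathbb S^d$ that is $C\Lambda^{3/2}$-Lipschitz for $\rho$ and satisfies*
$$\max_T|F-\varphi|\le C\sqrt\Lambda\,h,\qquad \|F\|_\lambda^2\le C\Lambda\,n/h .$$

*Proof.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{d+1}$. Under $\Pr_x$, let $g_1,g_2,\dots$ be independent with law $(g\cdot x)^2\,d\gamma(g)$. Let $\hat y_k$ maximize $\prod_{i\le k}(g_i\cdot y)^2$ over $y\in T$, with ties broken in a fixed order.

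For $y,y'\in T$ and $s=y\cdot y'$, equation (1) and $\kappa(1)=1$ give
$$\int|g\cdot y|\,|g\cdot y'|\,d\gamma=\kappa(s)+\kappa(-s)\le1-\Big(1-\frac2\pi\Big)(1-s^2)\le e^{-\rho(y,y')^2/6}.$$
Markov's inequality for $\prod_{i\le k}|g_i\cdot y'|/|g_i\cdot y|$ shows that $\Pr_y(\hat y_k=y')\le e^{-k\rho(y,y')^2/6}$. With $r_k=\sqrt{12\Lambda/k}$, a union bound gives
$$\Pr\nolimits_y\big(\rho(\hat y_k,y)>r_k\big)\le\lambda\qquad(y\in T).\tag{5}$$

Let $J$ be the least integer with $2^J\ge h^{-2}$. By (3), $0\le J\le C\Lambda$. Put $\psi_0=\varphi(\hat y_1)$. For $1\le j\le J$, let $\psi_j$ be $\varphi(\hat y_{2^j})-\varphi(\hat y_{2^{j-1}})$ clipped to $[-2r_{2^{j-1}},2r_{2^{j-1}}]$. Then $|\psi_j|\le C\sqrt\Lambda\,2^{-j/2}$. Define
$$F(x)=\sum_{j=0}^J\mathbb E_x\psi_j .$$

*Accuracy.* Let $y\in T$. By (5), with probability at least $1-(J+1)\lambda$ we have $\rho(\hat y_{2^j},y)\le r_{2^j}$ for all $j\le J$. Then nothing is clipped, and $\sum_j\psi_j=\varphi(\hat y_{2^J})$ is within $r_{2^J}$ of $\varphi(y)$. In all cases $|\sum_j\psi_j|\le C\sqrt\Lambda$. Using (3),
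$$|F(y)-\varphi(y)|\le C\sqrt\Lambda\,\big(h+(J+1)\lambda\big)\le C\sqrt\Lambda\,h .$$

*Lipschitz constant.* For $k=2^j$, we have $\mathbb E_x\psi_j=v_k^\top M_jv_k$, where
$$M_j=\int\psi_j\;g_1g_1^\top\otimes\cdots\otimes g_kg_k^\top\,d\gamma^k .$$
The tensor products are positive semidefinite and integrate to the identity. Hence $\|M_j\|_{\rm op}\le\sup|\psi_j|\le C\sqrt{\Lambda/k}$. Since $|x^{\otimes k}-y^{\otimes k}|\le\sqrt k\,|x-y|$, each of the $J+1$ terms of $F$ is $C\sqrt\Lambda$-Lipschitz. Each term is also even, so the same bound holds for $\rho$.

*Norm.* For $2^j\le k<2^{j+1}$, put $A_k=2^{-j}M_j\otimes I^{\otimes(k-2^j)}$. Then
$$F=\sum_{1\le k<2^{J+1}}v_k^\top A_kv_k,\qquad \|A_k\|_{\rm op}\le C\sqrt\Lambda\,k^{-3/2}.$$
Since $2^{J+1}\le4h^{-2}$, Lemma 2 completes the proof. ∎

*Proof of Theorem 2.* Take $\lambda=\epsilon^2/9$, so that $n\le9d_{\rm eff}(\epsilon^2)$. Put $w=\sqrt{d+1}\,\omega$, with $\omega\sim\tau_d$.

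For a unit vector $e$, the even moments of $w\cdot e$ are at most those of a standard Gaussian. Thus $\mathbb E\exp((w\cdot e)^2/4)\le\sqrt2$. By diagonalization and convexity, every positive semidefinite quadratic form $Q$ satisfies
$$\Pr\big(Q(w)>R^2\,\mathbb EQ(w)\big)\le\sqrt2\,e^{-R^2/4}.$$

Take $T$ from Lemma 3, and let $y(x)$ be a point of $T\cup(-T)$ nearest to $x$. Call $\omega$ *good* if $Q(w)\le R^2\,\mathbb EQ$ for each of the forms
$$(w\cdot y)^2,\qquad (w\cdot(y\pm y'))^2,\qquad \|w\cdot(x-y(x))\|^2,\qquad \|w\cdot x\|_\lambda^2,$$
where $y,y'\in T$. There are at most $5\lambda^{-2}$ such forms. With $R^2=C\Lambda$, the remaining *bad* features have measure at most $\lambda^2/6$.

Let $\omega$ be good. Lemma 4 applies to $\varphi(y)=|w\cdot y|/R$, and the resulting $F$ satisfies
$$\big||w\cdot x|-RF(x)\big|\le|w\cdot(x-y(x))|+CR\sqrt\Lambda\,h+CR\Lambda^{3/2}\rho(x,T).$$
By goodness and Lemma 3, the right side has $L^2(\mathbb P)$ norm at most $CR\Lambda^2h$. Therefore
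$$\big\||w\cdot x|\big\|_\lambda^2\le CR^2\Lambda\,\frac nh+CR^2\Lambda^4\,\frac{h^2}\lambda\le C\Lambda^5\,\frac nh .$$
The linear part $w\cdot x=(\sigma_\omega-\sigma_{-\omega})/\sqrt2$ has $\mathbb E\|w\cdot x\|_\lambda^2\le2n$, so $\|w\cdot x\|_\lambda^2\le2R^2n$. We conclude that $\|\sigma_\omega\|_\lambda^2\le C\Lambda^5n/h$ for every good $\omega$.

Split $\Sigma=\Sigma_{\rm good}+\Sigma_{\rm bad}$ according to $\omega$. Since $\int\sigma_\omega(x)^4\,d\tau_d\le6$, Cauchy–Schwarz gives $\operatorname{tr}\Sigma_{\rm bad}\le\lambda$. It follows that
$$\Sigma+\lambda I\preceq2(\Sigma_{\rm good}+\lambda I).$$
Bach's theorem thus applies to $\phi_\omega=\sigma_\omega\mathbf 1\{\omega\text{ good}\}$ with $B=C\Lambda^5n/h$. By (3) and $n/h\le1/\lambda$, our hypothesis on $N$ implies $N\ge5B\log(16B/\delta)$.

Finally, let $f=\int g(\omega)\sigma_\omega\,d\tau_d$ with $\|g\|_{L^2(\tau_d)}\le1$. The integral over bad features has norm at most $(\operatorname{tr}\Sigma_{\rm bad})^{1/2}\le\sqrt\lambda$. Bach's theorem approximates the rest within $2\sqrt\lambda$, using only good sampled features. The total error is at most $3\sqrt\lambda=\epsilon$. ∎

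## C Proof of the Lower Bounds

We bound the effective dimension of our examples by local linear approximation. Let $\theta(x,S)$ be the angular distance from $x$ to $S$.

**Lemma 5.** *For every nonempty finite $S\subset\mathbb S^d$,*
$$d_{\rm eff}(\lambda)\le(d+1)|S|+\lambda^{-1}\int\theta(x,S)^3\,d\mathbb P .$$

*Proof.* Put $\psi_x(\omega)=\sigma_\omega(x)$. The operator $\Gamma=\int\psi_x\otimes\psi_x\,d\mathbb P$ on $L^2(\tau_d)$ has the same nonzero eigenvalues as $\Sigma$. Both $I$ and $\Gamma/\lambda$ dominate $\Gamma(\Gamma+\lambda I)^{-1}$. Taking traces on a subspace $V$ and on its complement gives
$$d_{\rm eff}(\lambda)\le\dim V+\lambda^{-1}\int\operatorname{dist}(\psi_x,V)^2\,d\mathbb P .$$

Let $V$ be spanned by the functions $\omega\mapsto(\omega\cdot z)\mathbf 1\{\omega\cdot y>0\}$, for $y\in S$ and $z\in\mathbb R^{d+1}$. Its dimension is at most $(d+1)|S|$. If $y\in S$ makes angle $\theta$ with $x$, then
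$$\operatorname{dist}(\psi_x,V)^2\le2(d+1)\int_{(\omega\cdot x)(\omega\cdot y)<0}(\omega\cdot x)^2\,d\tau_d=\frac4\pi\int_0^\theta\sin^2t\,dt\le\theta^3.\qquad∎$$

*Proof of Theorem 3.* As in Eldan and Shamir (2016), we use the fact that the Fourier transform of a ridge function lies on a line.

*The distribution.* Put $h=(n\epsilon^2)^{1/3}$ and $b=hn^{1/(d-1)}$. The assumption on $n$ says that $h\le b\le1$.

Fix an even Schwartz probability density $p$ whose characteristic function $\hat p$ is nonnegative and vanishes outside $(-1,1)$. For example, let $\hat p$ be the normalized self-convolution of a smooth, even, nonnegative bump on $[-1/2,1/2]$. For an integer $q\ge2$, let $p_q$ be the density proportional to $z^{2q}p(z)$. Then $\hat p_q$ also vanishes outside $(-1,1)$. In this proof we take $q=2$.

Let $Z_0,\dots,Z_{d-1}\sim p$ and $Z_d\sim p_q$ be independent, and note that $\mathbb E|Z_d|^{-2q}<\infty$. Let $\mathbb P$ be the law of $X/|X|$, where
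$$X=(hZ_0,\,bZ_1,\dots,bZ_{d-1},\,|Z_d|).$$

*The effective dimension.* Pierce's lemma (Graf and Luschgy, 2000, Section 6) states the following. If a random vector $Y\in\mathbb R^m$ has a finite fourth moment, then for each $n\ge1$ some set $S'$ of at most $n$ points satisfies $\mathbb E\operatorname{dist}(Y,S')^3\le C_Yn^{-3/m}$.

Apply this to $Y=(Z_1,\dots,Z_{d-1})/|Z_d|$. Let $S$ consist of the directions of $(0,by,1)$ for $y\in S'$. The vector $X$ has the direction of $(hZ_0/|Z_d|,\,bY,\,1)$, and the angle between $(z,1)$ and $(z',1)$ is at most $|z-z'|$. Hence
$$\int\theta(x,S)^3\,d\mathbb P\le C_d\big(h^3+b^3n^{-3/(d-1)}\big)\le C_d\,n\epsilon^2.\tag{6}$$
Lemma 5 gives $d_{\rm eff}(\epsilon^2)\le C_dn$.

*The test functional.* For positively homogeneous $F$, put
$$L(F)=\mathbb E[\cos(3Z_0)F(X)].$$
By Cauchy–Schwarz, $|L(F)|\le C_d\|F\|$. The functional vanishes on linear functions, because $\mathbb E\cos(3Z_0)=\hat p(3)=0$ and $\mathbb EZ_0\cos(3Z_0)=0$.

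Multiplying $Z_0,\dots,Z_{d-1}$ by the sign of $Z_d$ preserves the law of $Z$ and the value of $\cos(3Z_0)$. Thus
$$g(\omega):=L(\sigma_\omega)=\sqrt{(d+1)/2}\;G(h\omega_0,b\omega_1,\dots,b\omega_{d-1},\omega_d),\qquad G(v)=\mathbb E\big[\cos(3Z_0)\,|v\cdot Z|\big].$$
Here the subscripts on $\omega$ denote coordinates. The formula $|t|=\pi^{-1}\int_{\mathbb R}(1-\cos st)s^{-2}\,ds$ and Fubini's theorem give
$$G(v)=-\frac1{2\pi}\int_{\mathbb R}\big[\hat p(sv_0+3)+\hat p(sv_0-3)\big]\,\hat p_q(sv_d)\prod_{i=1}^{d-1}\hat p(sv_i)\,\frac{ds}{s^2}.$$
The integrand vanishes unless $|sv_0|>2$ and $|sv_i|<1$ for all $i\ge1$. Therefore $G(v)=0$ unless $|v_i|<|v_0|$ for all $i\ge1$.

The formula also shows that $G(1,0,\dots,0)<0$. Since $G$ is even, continuous and homogeneous, there is $t_d\in(0,1)$ such that $|G(v)|\ge c_d|v_0|$ whenever $\max_{i\ge1}|v_i|<t_d|v_0|$.

For $0<t\le1$, define
$$W_t=\big\{\omega\in\mathbb S^d:\ |\omega_i|<t(h/b)|\omega_0|\ \text{ for }1\le i<d,\quad |\omega_d|<th|\omega_0|\big\}.$$
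On this set $|\omega_0|\ge(d+1)^{-1/2}$, and in the coordinates $\omega_i/\omega_0$ the density of $\tau_d$ lies between $c_d$ and $C_d$. So $\tau_d(W_t)$ is comparable to $t^d(h/b)^{d-1}h=t^dh/n$.

We have shown that $g$ vanishes outside $W_1$ and that $|g|\ge c_dh$ on $W_{t_d}$. Hence
$$\|g\|_{L^2(\tau_d)}\ge c_d\sqrt{h^3/n}=c_d\,\epsilon .$$

*The target.* Let $f=\|g\|_{L^2(\tau_d)}^{-1}\int g(\omega)\sigma_\omega\,d\tau_d$. Then $\|f\|_{\mathcal H}\le1$ and $L(f)=\|g\|_{L^2(\tau_d)}$. If none of the $N$ features lies in $W_1$, every linear combination $f_N$ of them satisfies
$$c_d\,\epsilon\le L(f-f_N)\le C_d\|f-f_N\|.\tag{7}$$

For a uniformly random rotation $O$, the expected number of features in $OW_1$ is $N\tau_d(W_1)\le C_dNh/n$. Since $n/h=(n/\epsilon)^{2/3}$, this is at most $0.1$ under our assumption on $N$. For some fixed $O$, then, the features miss $OW_1$ with probability at least $0.9$. Rotating $\mathbb P$ and $f$ by $O$ changes neither $d_{\rm eff}$ nor $\|f\|_{\mathcal H}$, and (7) proves the theorem. ∎

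*Proof of Corollary 1.* For the lower bound, let $c_d\le1$ and $C_d$ be the constants of Theorem 3. Apply that theorem with
$$\epsilon'=\epsilon/c_d,\qquad n'=\min\big\{c_d^2n/C_d,\ (\epsilon')^{-2(d-1)/(d+2)}\big\}.$$
These values are allowed when $n$ is large and $\epsilon$ is small in terms of $d$. The resulting distribution has $d_{\rm eff}(\epsilon^2)\le c_d^{-2}d_{\rm eff}(\epsilon'^2)\le n$. Moreover, $(n'/\epsilon')^{2/3}$ is comparable to $N_0$.

For the upper bound, average the features over the cap of radius $t\le1$ around $\omega$. The average has squared RKHS norm at most $C_dt^{-d}$, and it is uniformly within $C_dt$ of $\sigma_\omega$. With $t=\lambda^{1/(d+2)}$, (2) gives
$$d_{\max}(\lambda)\le C_d\lambda^{-d/(d+2)}.$$
Together with Theorem 1, this shows that $d_{\max}(\epsilon^2/4)\le C_dN_0$. Bach's theorem with $\delta=1/2$ finishes the proof. ∎

*Proof of Proposition 1.* Here all constants may depend on $d,B,\eta$. Use the construction of Theorem 3 with an integer $q\ge\max\{2,3(B+2)/\eta\}$. The features are uniform, so no rotation is needed. The assumption on $n$ gives $b^3\le\epsilon^\eta$, and hence $b^q\le\epsilon^{B+2}$.

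Write $X=|Z_d|(x,1)$. Since $\mathbb E|x|^{2q}\le Cb^{2q}$, we have $\Pr(|x|>1)\le Cb^{2q}\le1/2$ for small $\epsilon$. Let $\mathbb Q$ be the law of $x$ conditioned on $|x|\le1$. On the unit ball $|(x,1)|^2\le2$, so (6) and the proof of Lemma 5 give $d_{\rm eff}(\epsilon^2)\le Cn$ for $\mathbb Q$.

Suppose that the features miss $W_1$, and let $F=f-f_N$ with $\sum_i|c_i|\le\epsilon^{-B}$. Then $|F(z)|\le C\epsilon^{-B}|z|$. Split $L(F)$ according to whether $|x|\le1$, and apply Cauchy–Schwarz to each part:
$$c\epsilon\le L(F)\le C\|F(\cdot,1)\|_{L^2(\mathbb Q)}+C\epsilon^{-B}b^q .$$
The last term is at most $C\epsilon^2$, which proves the claim for small $\epsilon$. ∎

*Proof of Proposition 2.* By the weak-type maximal inequality for measures on the sphere, there is $e\in\mathbb S^d$ such that
$$\mu\{\omega:\rho(\omega,e)\le r\}\le C_dr^d\qquad\text{for all }r>0.\tag{8}$$
Choose coordinates in which $e=(1,0)\in\mathbb R\times\mathbb R^d$. Let $U$ be uniform on $\mathbb S^{d-1}$. Independently, let $Y$ take each of the values $\pm2^{-j}$, $j\ge1$, with probability $3/(\pi^2j^2)$. Let $\mathbb P$ be the law of the direction of $(Y,U)$.

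*The effective dimension.* Put $h=\lambda^{1/(d+2)}$. The support lies within $h$ of $O(\log(2/h))$ spheres of dimension $d-1$. Each has an $h$-net of at most $C_dh^{-(d-1)}$ points. Since $h^3/\lambda=h^{-(d-1)}$, Lemma 5 gives the stated bound.

*The test functionals.* Let $I=\{\pm2^{-i}:0\le i\le d\}$. No polynomial of degree at most $d$ agrees with $\mathrm{ReLU}$ on $I$, since agreement at the $d+1$ positive points forces it to be $t$. Hence there are numbers $(\beta_t)_{t\in I}$ that annihilate all such polynomials and satisfy $\sum_t\beta_t\,\mathrm{ReLU}(t)=1$. For $j\ge1$, put
$$L_j(F)=\sum_{t\in I}\beta_t\,\mathbb EF(2^{-j}t,U).$$
Each value $2^{-j}t$ of $Y$ has probability at least $c_d/j^2$. Therefore $|L_j(F)|\le C_d\,j\,\|F\|$.

Define
$$G(v_0,v')=\sum_{t\in I}\beta_t\,\mathbb E\,\mathrm{ReLU}(v_0t+v'\cdot U).$$
For odd $d\ge3$ and $v'\ne0$, the density of $v'\cdot U$ on $[-|v'|,|v'|]$ is proportional to the polynomial $(1-s^2/|v'|^2)^{(d-3)/2}$. So $s\mapsto\mathbb E\,\mathrm{ReLU}(s+v'\cdot U)$ is a polynomial of degree at most $d-1$ on that interval. For $d=1$ it is affine there. In both cases $G(v)=0$ when $|v_0|\le|v'|$.

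Since $G(1,0)=1$, continuity and homogeneity give $G(v)\ge v_0/2$ when $|v'|\le c_dv_0$. It follows that
$$g_j(\omega):=L_j(\sigma_\omega)=\sqrt{2(d+1)}\,G(2^{-j}\omega_0,\omega')$$
vanishes when $\rho(\omega,e)>2^{-j}$, and that $\|g_j\|_{L^2(\tau_d)}\ge c_d\,2^{-j(d+2)/2}$.

*The target.* Let $u_j=g_j/\|g_j\|_{L^2(\tau_d)}$ and $g=\sum_j\xi_jj^{-2}u_j$, with independent $\xi_j$ uniform on $[-1,1]$. Given the other variables, $\langle g,u_j\rangle$ is uniform on an interval of length $2j^{-2}$. Thus $|\langle g,u_j\rangle|<j^{-4}/2$ has probability at most $j^{-2}/2$. These probabilities sum to less than $1$, so we can fix $g$ for which none of these events occurs.

Put $f=\frac12\int g(\omega)\sigma_\omega\,d\tau_d$. Then $\|f\|_{\mathcal H}\le1$, and for every $j$,
$$|L_j(f)|\ge c_d\,j^{-4}\,2^{-j(d+2)/2}.$$

Given $N$, take the least $j\ge1$ with $C_dN2^{-jd}\le0.1$, where $C_d$ is the constant in (8). With probability at least $0.9$, the functional $L_j$ vanishes on all $N$ features. On that event, every linear combination $f_N$ of them satisfies
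$$\|f-f_N\|\ge\frac{|L_j(f)|}{C_d\,j}\ge c_d\,\frac{N^{-1/2-1/d}}{\log^5(2N)}.\qquad∎$$
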